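# THE COMPUTATIONAL PRICE OF POSITIVE DEFINITENESS IN SPARSE COVARIANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse positive definite covariance estimators are often defined by adding a log-determinant barrier to a penalized Frobenius loss. Without the barrier, entrywise thresholding solves the problem. In this paper, we ask when the global optimum remains computable with the barrier, and we answer this question for bounded concave penalties. If the scalar thresholding rule skips no value, the problem is convex. Otherwise it is NP-hard, and we determine its exact approximation threshold, with the objective measured from its unpenalized minimum. Hardness persists for Gaussian samples from a sparse, well-conditioned covariance matrix. Let $\lambda$ be a large constant multiple of $\sqrt{\log d/n}$, and let $b\lambda$ be the supremum of the skipped values. If the signal strength may be a fixed fraction of $b\lambda$, no polynomial-time algorithm locates a global minimizer to accuracy $o(\sqrt{s^*\log d/n})$ unless NP ⊆ BPP. For the capped-$\ell_1$ and $\ell_0$ penalties, and for MCP with parameter below one, this level is sharp: above it, a global minimizer can be located to the oracle accuracy $\sqrt{s^*/n}$.

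***Index Terms*—** Covariance estimation, positive definiteness, non-convex penalty, hardness of approximation, majorization-minimization.

## 1. INTRODUCTION

Thresholding the sample covariance matrix is the standard way to estimate a large sparse covariance matrix [1, 2]. It solves a penalized least squares problem that separates over the entries, so it is cheap even for a non-convex penalty. Its output, however, may be indefinite.

To repair this defect, Rothman [3] added a log-determinant barrier to the $\ell_1$ penalized problem, and eigenvalue constraints were used in [4, 5]. Non-convex penalties such as SCAD [6], MCP [7] and capped $\ell_1$ [8] reduce the bias of $\ell_1$, and they were combined with positive definiteness in [5, 9–11]. In particular, Wei and Zhao [10] analyzed a majorization-minimization (MM) algorithm for the barrier problem and obtained the oracle rate under a minimum signal strength condition. Their motivation was that the global optimum may be out of reach. To our knowledge, whether it really is has not been studied.

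Concave-penalized regression is known to be NP-hard [12, 13], also to approximate [14], and there are related lower bounds for sparse regression with random noise [15]. Those reductions encode a hard instance in the design matrix. The covariance problem has no design matrix to choose. Its loss is the plain Frobenius distance to a matrix that is already positive semidefinite, and only the barrier couples the entries.

In this paper, we show that this coupling is enough. The penalty makes dense corrections to a matrix expensive, and positive definiteness then confines selected columns to the vicinity of a prescribed subspace. This yields two results for bounded concave penalties whose thresholding rule skips some values.

* For well-conditioned Gaussian models, locating the global minimizer is hard below an explicit signal strength. For the standard penalties of this kind, it is easy above that strength (Theorem 5).
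* The achievable approximation guarantees are characterized by one scalar inequality. An MM algorithm with modified weights approaches all of them, and every stronger guarantee is NP-hard (Theorem 7).

Two ingredients are borrowed. Convexification by quadratic envelopes is well established [7, 16, 17]. The use of Smooth Label Cover [18] with linear consistency constraints comes from [19, 20]. Our contributions are the reduction through positive definiteness and the sharp thresholds that follow from it.

## 2. PROBLEM FORMULATION

Let $S$ be the sample covariance matrix of $n$ observations in $\mathbb R^d$. For $\lambda,\tau>0$, we study the problem of [10],

$$\min_{\Sigma\succ0}\ f(\Sigma)+P(\Sigma),\tag{1}$$

where

$$f(\Sigma)=\tfrac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma,\qquad P(\Sigma)=\sum_{i\ne j}p_\lambda(\Sigma_{ij}),\qquad p_\lambda(t)=\lambda^2p(t/\lambda).$$

**Assumption 1.** *The function $p$ is fixed and even, with $p(0)=0$. On $[0,\infty)$ it is concave and non-decreasing, and $0<p_\infty:=\sup p<\infty$.*

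For statements about running time, we assume that $p$ and the envelopes in Section 3 can be evaluated in polynomial time, and that observations are recorded to polynomially many bits. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise.

The minimizer of $f$ is $\Sigma_0=\frac12\big(S+(S^2+4\tau I)^{1/2}\big)$. Because $f$ can be negative, we measure approximation with the excess loss $L(\Sigma)=f(\Sigma)-f(\Sigma_0)\ge\frac12\|\Sigma-\Sigma_0\|_F^2$.

**Definition 2.** For $\alpha,\mu\ge1$, a matrix $\widehat\Sigma\succ0$ is *$(\alpha,\mu)$-optimal* if

$$L(\widehat\Sigma)+P(\widehat\Sigma)\le\alpha L(\Sigma)+\mu P(\Sigma)\quad\text{for all }\Sigma\succ0 .$$

The case $\alpha=\mu$ is the usual approximation ratio for $L+P$, and the $(1,1)$-optimal matrices are the global minimizers of (1).

## 3. OPTIMIZATION ALGORITHM

### 3.1. Quadratic Envelopes: A Brief Review

With $X$ ranging over finitely supported real random variables, define

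$$r(t)=\inf_{\mathbb EX=t}\Big\{\frac\alpha2\operatorname{Var}X+\mu\,\mathbb Ep(X)\Big\}.\tag{2}$$

Then $\frac\alpha2t^2+r(t)$ is the convex hull of $\frac\alpha2t^2+\mu p(t)$, and $0\le r\le\mu p$. We call $(\alpha,\mu)$ *admissible* if $p\le r$.

We write $q$ for the envelope with $\alpha=\mu=1$. A value $t$ minimizes $s\mapsto\frac12(s-y)^2+p(s)$ for some $y$ exactly when $q(t)=p(t)$. The scalar thresholding rule therefore *skips* the values at which $q<p$. Set

$$b=\sup\{t>0:q(t)<p(t)\},\qquad \bar b=\inf\{t\ge b:\ p=p_\infty\text{ on }(t,\infty)\},$$

with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. If $b=0$, then $\frac12t^2+p(t)$ is convex, and so is problem (1).

### 3.2. MM with Envelope Weights

Algorithm 1 is the iteration of [10] with two changes: the weights come from $r$, and the starting point is $\Sigma_0$. Here $r_\lambda(t)=\lambda^2r(t/\lambda)$, and $r'_\lambda$ is its right derivative.

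> **Algorithm 1: MM with envelope weights.**
> Initialize $\Sigma^{(0)}=\Sigma_0$. For $k=1,\dots,K$, compute
> $$\Sigma^{(k)}=\arg\min_{\Sigma\succ0}\Big\{f(\Sigma)+\alpha^{-1}\sum_{i\ne j}r_\lambda'\big(|\Sigma^{(k-1)}_{ij}|\big)\,|\Sigma_{ij}|\Big\}.$$
> Output $\Sigma^{(K)}$.

The algorithm descends on the convex function $\alpha L(\Sigma)+\sum_{i\neq j}r_\lambda(\Sigma_{ij})$. The ellipsoid method can also minimize this function, to any additive accuracy, in polynomial time.

## 4. THEORETICAL RESULTS

### 4.1. Assumptions

Let $\Sigma^*$ be the true covariance matrix, $\mathcal S^*$ its support including the diagonal, and $s^*=|\mathcal S^*|$. The next two assumptions are Gaussian versions of those in [10], with explicit constants $\kappa$, $A$ and $b_0>0$.

**Assumption 3.** *The observations are i.i.d. $N(0,\Sigma^*)$ with $\kappa^{-1}I\preceq\Sigma^*\preceq\kappa I$. Moreover, $n\ge\log d$, $A\le\lambda\sqrt{n/\log d}\le2A$, and $\tau\le n^{-1/2}$.*

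**Assumption 4.** *Every nonzero entry of $\Sigma^*$ has magnitude at least $b_0\lambda$.*

### 4.2. The Signal Strength Threshold

**Theorem 5.** *Suppose that Assumption 1 holds.*

*(a) If $b_0<b$, there are constants $\kappa,A_0,c>0$ such that the following holds for every fixed $A\ge A_0$. Suppose that a randomized polynomial-time algorithm receives the observations, $\lambda$ and $\tau$. Suppose that, whenever Assumptions 3 and 4 hold, it returns with probability at least $2/3$ a matrix within Frobenius distance $c\lambda\sqrt{s^*}$ of a global minimizer of (1). Then NP ⊆ BPP. This remains true if the algorithm need only work when $d$ exceeds a prescribed power of $n$.*

*(b) Let $b_0>\bar b$, let $\kappa$ be fixed, and let $A$ be a sufficiently large constant. Obtain $\widetilde S$ from $S$ by deleting the off-diagonal entries of magnitude below $b_0\lambda/2$. Under Assumptions 3 and 4, as $d\to\infty$, both $\widetilde S$ and every global minimizer of (1) lie within Frobenius distance $O_P(\sqrt{s^*/n})$ of $\Sigma^*$, and hence of each other.*

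When $b=\bar b$, the two parts give a sharp transition at $b_0=b$. The attainable accuracy jumps there by a factor of $\sqrt{\log d}$, the same factor that separates the $\ell_1$ rate from the oracle rate.

**Remark 6.** The order $\lambda\sqrt{s^*}$ in (a) cannot be increased. For large $A$ and without Assumption 4, every global minimizer is within $O(\lambda\sqrt{s^*})$ of $\Sigma^*$ with high probability (Section 7.3), and so is a thresholded $S$. Note also that (a) concerns computing the estimator (1). It does not say that estimating $\Sigma^*$ by other means is hard.

### 4.3. The Approximation Threshold

**Theorem 7.** *Suppose that Assumption 1 holds, and fix $\alpha,\mu\ge1$.*

*(a) If $(\alpha,\mu)$ is admissible, the output of Algorithm 1 is $(\alpha(1+1/K),\mu)$-optimal for all $S$, $\lambda$ and $\tau$.*

*(b) If $(\alpha,\mu)$ is not admissible, then for every fixed rational $\tau>0$ there are $\kappa,c>0$ such that, given $S$ and $\lambda$, it is NP-hard to find an $(\alpha,\mu)$-optimal matrix. This holds even if $\kappa^{-1}I\preceq S\preceq\kappa I$ and an additive error $c\lambda^2d$ is allowed.*

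When $\alpha=\mu$, we have $r=\alpha q$, which gives the following consequence.

**Corollary 8.** *Under Assumption 1, let $\rho=\sup_{t>0}p(t)/q(t)$. If $\rho<\infty$, then $K$ convex subproblems approximate $\min(L+P)$ within the ratio $\rho(1+1/K)$. Every fixed ratio in $[1,\rho)$ is NP-hard. In particular, (1) is convex if $b=0$ and NP-hard if $b>0$.*

## 5. EXAMPLES

Table 1 evaluates the thresholds. On a skipped interval, the infimum defining $q$ is attained by a variable supported on the two endpoints. For example, capped $\ell_1$ with $a\ge\frac12$ skips $(a-\frac12,a+\frac12)$. The ratio $p/q$ is then largest at $t=a$, where $q(a)=a-\frac18$.

**Table 1.** Thresholds for common penalties. MCP has $p'(t)=(1-t/a)_+$ for $t>0$, and capped $\ell_1$ is $\min(|t|,a)$.

| Penalty | $b$ | $\bar b$ | $\rho$ |
|---|---|---|---|
| SCAD, $a>2$ | $0$ | $a$ | $1$ |
| MCP, $a\ge1$ | $0$ | $a$ | $1$ |
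| MCP, $a<1$ | $\sqrt a$ | $\sqrt a$ | $1/\sqrt a$ |
| Capped $\ell_1$, $a\ge\frac12$ | $a+\frac12$ | $a+\frac12$ | $8a/(8a-1)$ |
| Capped $\ell_1$, $a<\frac12$ | $\sqrt{2a}$ | $\sqrt{2a}$ | $1/(\sqrt{2a}-a/2)$ |
| $\ell_0$: $\frac12\mathbf 1\{t\ne0\}$ | $1$ | $1$ | $\infty$ |

The choice MCP with $a=2$, used in the experiments of [10], gives a convex problem. In contrast, capped $\ell_1$ is NP-hard for every cap, and $\ell_0$ admits no constant ratio unless P = NP.

The changes in Algorithm 1 matter. Take MCP with $a<1$ and $S=\left(\begin{smallmatrix}M&\lambda\\ \lambda&M\end{smallmatrix}\right)$. The iteration of [10], started at $I$, stays diagonal, so its excess loss is at least $(1-o(1))\lambda^2$ as $M\to\infty$. Since $L(\Sigma_0)+P(\Sigma_0)\le a\lambda^2$, its worst-case ratio is at least $1/a=\rho^2$.

## 6. CONCLUSION

For bounded concave penalties, the barrier turns thresholding into an NP-hard problem exactly when the thresholding rule skips values. We have found the resulting approximation threshold and, when $b=\bar b$, the signal strength at which hardness disappears for Gaussian data. Unbounded penalties, and signal levels $b_0$ between $b$ and $\bar b$, are left open.

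## 7. APPENDIX: PROOFS

### 7.1. Preliminaries

Put $\theta=\min\{p(1),\frac14\}$. Concavity gives, for all $s\in\mathbb R$ and $t>0$,

$$\theta|s|\le\tfrac14s^2+p(s),\qquad p(s)\ge p(t)\big(1-\min\{1,|s-t|/t\}\big).\tag{3}$$

Write $\Delta=\Sigma-\Sigma^*$. We apply the first inequality to each $\Delta_{ij}/\lambda$ and use $p\le p_\infty$ on $\mathcal S^*$. This gives

$$\theta\lambda\|\Delta\|_1\le\tfrac14\|\Delta\|_F^2+P(\Sigma)+p_\infty\lambda^2s^*.\tag{4}$$

We also have

$$f(\Sigma)-f(\Sigma^*)=\tfrac12\|\Delta\|_F^2+\tau D(\Sigma)+\langle G,\Delta\rangle,\qquad G=\Sigma^*-S-\tau(\Sigma^*)^{-1},\tag{5}$$

where $D\ge0$ is the Bregman divergence of $-\log\det$ at $\Sigma^*$. If $\Sigma,\Sigma^*\succeq\sigma I$, bounding the Hessian along the segment between them gives $D(\Sigma)\le\|\Delta\|_F^2/(2\sigma^2)$.

### 7.2. The Reduction

Throughout this subsection, $X$ is uniform on a finite multiset $\Omega\subset\mathbb Q$ with mean $t>0$. We put $v=\frac12\operatorname{Var}X$ and $w=\mathbb Ep(X)$.

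**Proposition 9.** *Fix $\varepsilon\in(0,1)$ and a rational $\sigma\ge1$. There are constants $\kappa,C$ and a polynomial-time map from an NP-hard promise problem to rational triples $(\Sigma^*,\lambda,T)$ with the following properties. We have $\sigma I\preceq\Sigma^*\preceq\kappa I$, $\lambda^2\asymp1/d$ and $T\ge\lambda^2s^*/C$, and all nonzero entries of $\Sigma^*$ have magnitude at least $t\lambda$. Moreover:*

*(i) $P(\Sigma^*)\le(p(t)+\varepsilon)T$, and $P(\Sigma)\ge p(t)\big(T-\sqrt T\|\Delta\|_F/t\big)$ for every symmetric $\Sigma$.*

*(ii) In the YES case, some $\Sigma\succeq\sigma I$ has $\frac12\|\Delta\|_F^2\le(v+\varepsilon)T$ and $P(\Sigma)\le(w+\varepsilon)T$.*

*(iii) In the NO case, every $\Sigma\succeq0$ has $\frac14\|\Delta\|_F^2+P(\Sigma)\ge(p(t)-\varepsilon)T$.*

The proof has three steps.

**Step 1: Smooth Label Cover.** An instance is a loopless regular multigraph on $N$ vertices. Each edge $e=\{u,u'\}$ carries maps $\pi_{e,u},\pi_{e,u'}:[k]\to[k']$, and a labeling satisfies $e$ if the two labels have the same image.

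We use the following result [18, 19]; see also [20, Theorem 2.1]. For every $\zeta>0$ there is an $h$ such that, for every $\gamma>0$, it is NP-hard to distinguish satisfiable instances (YES) from those in which no labeling satisfies more than a fraction $\zeta$ of the edges (NO). This holds for instances in which:

* $k$, $k'$ and the degree are constants;
* every fiber of every map has at most $h$ elements;
* for every $u$ and all labels $a\neq a'$, at most a fraction $\gamma$ of the edges at $u$ have $\pi_{e,u}(a)=\pi_{e,u}(a')$.

Since constant degree matters here, we recall the construction. Parallel repetition of 3SAT-5 [21, 22] gives hard projection games on simple biregular graphs $(U,V)$ of constant degrees, with soundness $\zeta$ and $h$ labels on $U$. Take as vertices the $\lceil1/\gamma\rceil$-tuples from $U$, labeled coordinatewise. If two tuples differ in exactly one position, join them once for each common neighbor in $V$ of the two differing entries. The maps project that position and keep the others. The three properties and completeness are immediate. Soundness follows by fixing the position and the other entries, and labeling each vertex of $V$ through a random neighbor. By taking disjoint copies, we may assume that $N$ is large.

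For $\beta=(\beta_u)_{u\le N}$ with $\beta_u\in\mathbb R^k$, define the matrix $H$ by

$$(H\beta)_{e,j}=\sum_{a:\,\pi_{e,u}(a)=j}\beta_{u,a}-\sum_{a:\,\pi_{e,u'}(a)=j}\beta_{u',a},\qquad e=\{u,u'\},\ j\in[k'].$$

The next lemma adapts the decoding argument of [19, 20] to $\ell_1$ bounds and approximate constraints.

**Lemma 10.** *Given $K_0>0$ and $\delta\in(0,1)$, one can choose $\zeta,\gamma$ so that the following holds in the NO case. If $\|\beta\|_1\le K_0N$ and $\|H\beta\|_1\le\delta^2N/64$, then fewer than $\delta N$ vertices have $\|\beta_u\|_\infty>\delta$.*

*Proof.* Let $K_1=8K_0/\delta$. Choose $\zeta<\frac\delta2(\delta/4K_1)^2$, and then $\gamma\le\frac\delta8(\delta/4hK_1)^2$. Call $u$ *large* if $\|\beta_u\|_1>K_1$. At most $\delta N/8$ vertices are large. Let

$$I_u=\{a:|\beta_{u,a}|\ge\delta/4\},\qquad I'_u=\{a:|\beta_{u,a}|\ge\delta/4h\}.$$

If $u$ is not large, these sets have at most $4K_1/\delta$ and $4hK_1/\delta$ elements, respectively.

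Suppose that the conclusion fails, and draw a uniform oriented edge $(u,u')$. With probability at least $\delta$, some label $a$ has $|\beta_{u,a}|>\delta$. We discard three events:

* An endpoint is large. This has probability at most $\delta/4$.
* An endpoint is not large and its map is not injective on its set $I'$. By smoothness, this has probability at most $\delta/8$.
* Some $|(H\beta)_{e,j}|$ exceeds $\delta/4$. This concerns at most $\delta N/16$ of the at least $N/2$ edges, so it has probability at most $\delta/8$.

Probability at least $\delta/2$ remains. On a remaining edge, each fiber contains at most one element of $I'$, and its other elements contribute at most $\delta/4$ in total. The sum of $\beta_u$ over the fiber of $a$ thus has magnitude at least $3\delta/4$. The matching sum at $u'$ has magnitude at least $\delta/2$, so that fiber meets $I_{u'}$.

Now label each vertex uniformly from $I_u$, or arbitrarily if $I_u$ is empty. The expected fraction of satisfied edges is at least $\frac\delta2(\delta/4K_1)^2>\zeta$, a contradiction. ∎

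**Step 2: Thresholding near a subspace.** For $z=(c,\beta)\in\mathbb R^N\times\mathbb R^{Nk}$ and positive integers $J,\Gamma$, let $Bz\in\mathbb R^m$ list the following coordinates:

* *main rows* $c_u+\sum_a(\omega_a-t)\beta_{u,a}$, for each $u$ and $\omega\in\Omega^k$, repeated $J$ times;
* *label rows* $\beta_{u,a}$, for each $u$ and $a$, repeated $|\Omega|^k$ times;
* *control rows* $\Gamma c$ and $\Gamma H\beta$.

There are $W=NJ|\Omega|^k$ main rows, and $m=O(N)$. The entries of $B$ lie in a fixed finite set of rationals, with $O(1)$ nonzeros in each row and column. Let $y=B(t\mathbf 1,0)$. It equals $t$ on the main rows, $\Gamma t$ on $N$ control rows, and zero elsewhere.

**Lemma 11.** *For every $\varepsilon>0$, the constants can be chosen so that $\sum_ip(y_i)\le(p(t)+\varepsilon)W$ and the following hold.*

*In the YES case, some $x=Bz$ with $\|z\|^2\le(t^2+1)N$ satisfies $\frac12\|x-y\|^2\le(v+\varepsilon)W$ and $\sum_ip(x_i)\le(w+\varepsilon)W$.*

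*In the NO case, every $x$ within $\ell_1$ distance $N$ of the range of $B$ satisfies $\frac14\|x-y\|^2+\sum_ip(x_i)\ge(p(t)-\varepsilon)W$.*

*Proof.* We choose $J$, then $\delta$, then the Label Cover parameters, and finally $\Gamma$. Since $N\le W/J$, the bound on $y$ holds for large $J$.

In the YES case, take $c=t\mathbf 1$ and let $\beta_u$ be the indicator of the label of $u$ in a satisfying labeling. Then $H\beta=0$, and the main rows have the distribution of $X$. The loss is $(v+1/(2J))W$, and the penalty is at most $(w+2p_\infty/J)W$.

In the NO case, write $x=B(c,\beta)+e$ with $\|e\|_1\le N$. We may assume that $\frac14\|x-y\|^2+\sum_ip(x_i)\le p_\infty W$. By (3), the label rows give

$$|\Omega|^k\|\beta\|_1\le p_\infty W/\theta+N .$$

Hence $\|\beta\|_1\le K_0N$ with $K_0=Jp_\infty/\theta+1$. The number $m_1=O(N)$ of control rows does not depend on $\Gamma$, and Cauchy–Schwarz gives

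$$\Gamma\big(\|c-t\mathbf 1\|_1+\|H\beta\|_1\big)\le\sqrt{4p_\infty Wm_1}+N .$$

For large $\Gamma$, the bracket is at most $\delta^2N/64$, so Lemma 10 applies.

If $\|\beta_u\|_\infty\le\delta$, the mean over $\omega$ of $|\sum_a(\omega_a-t)\beta_{u,a}|$ is at most $\sqrt{2v}\,\|\beta_u\|_2\le\sqrt{2v\delta\|\beta_u\|_1}$. Averaging over the main rows and using Jensen's inequality,

$$\frac1W\sum_{i\ \mathrm{main}}\min\Big\{1,\frac{|x_i-t|}t\Big\}\le\delta+\frac{1/J+\delta+\sqrt{2v\delta K_0}}t .$$

This is at most $\varepsilon/p_\infty$ once $J$ is large and then $\delta$ is small. The second inequality in (3) completes the proof. ∎

**Step 3: Positive definiteness enforces the subspace.** Apply Lemma 11 with $\varepsilon/2$. Choose a constant integer $R$ such that $BB^\top$ has at most $\varepsilon RW/p_\infty$ nonzero entries. Let $\Lambda\ge1$ be an integer constant, to be fixed below. Take a rational $\lambda>0$ with $\Lambda\le\lambda^2N\le4\Lambda$, and set $M=4R\Lambda(t^2+1)$. Since $N$ is large, $\lambda\le1$. Define

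$$\Sigma(x)=\begin{pmatrix}\sigma I_m+MBB^\top&\lambda\,x\mathbf 1_R^\top\\ \lambda\,\mathbf 1_Rx^\top&(\sigma+1)I_R\end{pmatrix},\qquad\Sigma^*=\Sigma(y),\qquad T=2R\lambda^2W .$$

Suppose that $\|z\|^2\le(t^2+1)N$. The quadratic form of $\Sigma(Bz)-\sigma I$ at $(\xi,\xi')$ is

$$M\|B^\top\xi\|^2+2\lambda\langle B^\top\xi,z\rangle\,\mathbf 1^\top\xi'+\|\xi'\|^2 .$$

It is nonnegative because $R\lambda^2\|z\|^2\le M$. In particular, $\Sigma^*\succeq\sigma I$.

Both $\|B\|_2$ and $\lambda\|y\|$ are bounded, so $\Sigma^*\preceq\kappa I$ for a constant $\kappa$. We have $d\asymp N$ and $s^*=O(N)$, with constants independent of $\Lambda$. The nonzero entries of the diagonal blocks are bounded away from zero, so their magnitudes exceed $t\lambda$ for large $N$. The nonzero entries of the other blocks are at least $t\lambda$ by construction.

The upper left block contributes at most $\varepsilon T/2$ to $P$, whatever $M$ is. Lemma 11 therefore gives (ii) and the first claim in (i). For the second claim in (i), apply (3) and Cauchy–Schwarz to the $2RW$ entries that come from main rows.

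For (iii), we may assume that $\frac14\|\Delta\|_F^2+P(\Sigma)\le p_\infty T$. Below, $C'$ denotes constants independent of $\Lambda$ and $N$. This assumption and (4) give

$$\|\Delta\|_F\le C'\sqrt\Lambda,\qquad\|\Delta\|_1\le C'\lambda N\le C'N .$$

Let $\Sigma_{11}$ be the upper left block of $\Sigma$. Let $\lambda x$ be any column of the upper right block, and let $\Sigma_{jj}$ be the diagonal entry in that column. If $B^\top\xi=0$ and $\|\xi\|_\infty\le1$, then

$$\xi^\top\Sigma_{11}\xi\le\sigma m+\|\Delta\|_1\le C'N,\qquad\Sigma_{jj}\le\sigma+1+\|\Delta\|_F\le C'\sqrt\Lambda .$$

Since $\Sigma\succeq0$, it follows that

$$\langle\xi,x\rangle^2\le\lambda^{-2}\,\Sigma_{jj}\,\xi^\top\Sigma_{11}\xi\le C'N^2/\sqrt\Lambda .$$

Fix $\Lambda$ so that the right side is at most $N^2$. By duality, the maximum of $\langle\xi,x\rangle$ over these $\xi$ is the $\ell_1$ distance from $x$ to the range of $B$. Lemma 11 thus applies to each of the $R$ columns. Summing over these columns and their transposes gives (iii), and Proposition 9 is proved. ∎

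We may also replace $\Sigma^*$ by a block diagonal matrix of copies of itself, multiplying $T$ by the number of copies. All properties except $\lambda^2\asymp1/d$ are preserved, because the diagonal blocks of a positive semidefinite matrix are positive semidefinite.

### 7.3. Proof of Theorem 5

Under Assumption 3, Bernstein's inequality and a union bound give $\|S-\Sigma^*\|_{\max}\le C_\kappa\sqrt{\log d/n}$ with probability at least $1-1/d$. Hence, for any fixed $\eta>0$ and all large $A$, with the same probability,

$$\|S-\Sigma^*\|_{\max}\le\eta\lambda,\qquad\|G\|_{\max}\le\eta\lambda .\tag{6}$$

Let $\widehat\Sigma$ be any global minimizer, and put $\widehat\Delta=\widehat\Sigma-\Sigma^*$.

*Part (a).* Since $b_0<b$, there is an $X$ with mean $t>b_0$ and $g:=p(t)-v-w>0$. As $p$ is continuous away from zero, we may perturb $X$ to have rational values and probabilities, keeping any atom at zero in place.

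Apply Proposition 9 with $\sigma=1$ and a small $\varepsilon$. Taking polynomially many copies, set $n=\lceil A^2\lambda^{-2}\log d\rceil$ and choose any rational $\tau\in(0,n^{-1/2}]$. Assumptions 3 and 4 hold for large $N$, and $d$ can be made to exceed any prescribed power of $n$. Draw the observations from $N(0,\Sigma^*)$.

Let $\Phi(\Sigma)=\frac12\|\Delta\|_F^2+\tau D(\Sigma)+P(\Sigma)$. For small $\eta$, (4) and (6) give $|\langle G,\Delta\rangle|\le\varepsilon(\Phi(\Sigma)+T)$ for all $\Sigma\succ0$. By (5), for $\varepsilon\le\frac12$,

$$\Phi(\widehat\Sigma)\le(1+4\varepsilon)\Phi(\Sigma)+4\varepsilon T\quad\text{for all }\Sigma\succ0 .\tag{7}$$

The constants in $O(\varepsilon)$ below depend only on $p$ and $X$.

In the NO case, take $\Sigma=\Sigma^*$ in (7). By (i), $\Phi(\widehat\Sigma)\le(p(t)+O(\varepsilon))T$. Subtracting (iii) gives $\|\widehat\Delta\|_F^2\le O(\varepsilon)T$.

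In the YES case, take the matrix from (ii), and note that $\tau\le\varepsilon$ for large $n$. Then $P(\widehat\Sigma)\le\Phi(\widehat\Sigma)\le(p(t)-g+O(\varepsilon))T$. By (i), $\|\widehat\Delta\|_F\ge(g_0-O(\varepsilon))\sqrt T$, where $g_0=gt/p(t)$.

Fix $\varepsilon$ so that $\|\widehat\Delta\|_F\le\frac14g_0\sqrt T$ in the NO case and $\|\widehat\Delta\|_F\ge\frac34g_0\sqrt T$ in the YES case. Put $c=g_0/(5\sqrt C)$, so that $c\lambda\sqrt{s^*}\le g_0\sqrt T/5$. The reduction knows $\Sigma^*$, so it can test whether the algorithm's output is within $\frac12g_0\sqrt T$ of $\Sigma^*$. This decides the instance with probability at least $2/3-1/d$.

*Part (b).* On $(\bar b,\infty)$, the convex function $\frac12s^2+q(s)$ equals $\frac12s^2+p_\infty$. Its right tangent at $\bar b$ gives $p(s)\ge q(s)\ge p_\infty-\frac12(s-\bar b)^2$ for all $s$.

If $|s|\le\bar b$ and $|t|\ge b_0$, then $\bar b-|s|\le(\bar b/b_0)|t-s|$. Hence, for all $s$ and all $|t|\ge b_0$,

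$$\tfrac12(s-t)^2+p(s)-p(t)\ge\tfrac{c_0}2(s-t)^2,\qquad c_0=1-(\bar b/b_0)^2 .$$

Take $\eta<\min\{\theta,b_0/2\}$ and compare $\widehat\Sigma$ with $\Sigma^*$ in (5). We use the last display for the off-diagonal entries in $\mathcal S^*$, and (3) with (6) outside $\mathcal S^*$. This gives

$$\tfrac{c_0}4\|\widehat\Delta\|_F^2\le\|G_{\mathcal S^*}\|_F\|\widehat\Delta\|_F .$$

Now $\mathbb E\|(S-\Sigma^*)_{\mathcal S^*}\|_F^2=O(s^*/n)$ and $\tau\|(\Sigma^*)^{-1}\|_F\le\kappa\sqrt{d/n}$. Thus $\|\widehat\Delta\|_F=O_P(\sqrt{s^*/n})$. On the event (6) we have $\widetilde S=S_{\mathcal S^*}$, which obeys the same bound. ∎

For Remark 6, the same comparison, now using (4) and $\eta\le\theta$, gives $\frac14\|\widehat\Delta\|_F^2\le P(\Sigma^*)+p_\infty\lambda^2s^*\le2p_\infty\lambda^2s^*$.

### 7.4. Proof of Theorem 7

*Part (a).* We first show that the continuous function $r$ is concave on $[0,\infty)$. It suffices to find a local upper supporting line at every $t>0$. If $r(t)=\mu p(t)$, a supporting line of $\mu p$ will do. Otherwise the convex hull $\frac\alpha2t^2+r(t)$ is affine near $t$, so $r$ is locally a concave parabola.

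Being concave and nonnegative, $r$ is non-decreasing on $[0,\infty)$. Concavity of $r$ and convexity of $\frac\alpha2t^2+r(t)$ give, for $s,t\ge0$,

$$r(t)\le r(s)+r'(s)(t-s)\le r(t)+\tfrac\alpha2(t-s)^2 .$$

Let $\Psi(\Sigma)=\alpha L(\Sigma)+\sum_{i\ne j}r_\lambda(\Sigma_{ij})$. By the last display, stage $k$ minimizes an $\alpha$-strongly convex surrogate lying between $\Psi$ and $\Psi+\frac\alpha2\|\cdot-\Sigma^{(k-1)}\|_F^2$. For every $\Sigma\succ0$, therefore,

$$\Psi(\Sigma^{(k)})\le\Psi(\Sigma)+\tfrac\alpha2\big(\|\Sigma-\Sigma^{(k-1)}\|_F^2-\|\Sigma-\Sigma^{(k)}\|_F^2\big).$$

Taking $\Sigma=\Sigma^{(k-1)}$ shows that $\Psi(\Sigma^{(k)})$ is non-increasing in $k$. Summing over $k$ then gives

$$\Psi(\Sigma^{(K)})\le\Psi(\Sigma)+\frac{\alpha\|\Sigma-\Sigma_0\|_F^2}{2K}\le\alpha\Big(1+\frac1K\Big)L(\Sigma)+\mu P(\Sigma).$$

Admissibility gives $L+P\le\Psi$, which proves the claim.

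*Part (b).* By non-admissibility and symmetry, some $X$ with mean $t>0$ has $p(t)>\alpha v+\mu w$. As before, we may take its values and probabilities rational. Choose $\varepsilon\in(0,\frac12)$ with

$$\alpha(1+\varepsilon)(v+\varepsilon)+\mu(w+\varepsilon)+\varepsilon\le p(t)-2\varepsilon .$$

Apply Proposition 9 with $\sigma^2\ge\tau/\varepsilon$, and set $S=\Sigma^*-\tau(\Sigma^*)^{-1}$. Then $\frac\sigma2I\preceq S\preceq\kappa I$. Also $G=0$, so $\Sigma_0=\Sigma^*$ and $L=\frac12\|\Delta\|_F^2+\tau D$.

Let $\widehat\Sigma$ be $(\alpha,\mu)$-optimal up to the additive error $(\varepsilon/C)\lambda^2d\le\varepsilon T$. In the YES case, the matrix from (ii) has $L\le(1+\varepsilon)(v+\varepsilon)T$. Hence

$$\tfrac14\|\widehat\Sigma-\Sigma^*\|_F^2+P(\widehat\Sigma)\le L(\widehat\Sigma)+P(\widehat\Sigma)\le(p(t)-2\varepsilon)T .$$

In the NO case, the left side is at least $(p(t)-\varepsilon)T$ by (iii). Evaluating it decides the instance. ∎
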